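\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}

\title{Tight Lower Bounds for Descent Algorithms\\ in Multi-Robot Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadeghi, Asghar and Smith gave a distributed constant factor approximation algorithm for multi-robot coverage, in which the robots carry out a sequence of improving swaps. Their analysis bounds the number of moves by the initial optimality gap divided by the least improvement per move, and leaves open whether this number can be superpolynomial. We show that the bound is tight up to a constant factor, however the moves are chosen. The instances are bounded-degree trees with equal vertex weights and with edge lengths within a constant ratio. Without an improvement threshold, every execution from our initial configuration makes a number of moves exponential in the number of vertices. The exponential bound also holds in sampled simple polygons, and for moves that relocate any fixed number of robots. We then determine how much the cost must rise while the robots are travelling. Over all sub-additive sensing functions, reaching an $\alpha$-approximate configuration can force a rise by a factor arbitrarily close to $1+1/\alpha$, and a centrally computed motion never needs more.
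\end{abstract}

\section{Introduction}
\label{sec:intro}

In coverage control, a team of robots spreads over an environment so that a random event is, on average, close to some robot. Most algorithms for this task are descent methods: the robots repeatedly make a small change that lowers the cost. Each change is a physical trip. It therefore matters both how many trips are made and how well the environment is covered during them. In this paper, we give tight worst-case bounds on both quantities.

The Lloyd-type control law of Cort\'es \emph{et al.}~\cite{cortes} and its counterparts on graphs~\cite{durham,yun} converge to local optima. Sadeghi, Asghar and Smith~\cite{sas} (see also the journal version~\cite{sasj}) obtained a global guarantee for sub-additive sensing functions. They sample a non-convex environment and run a distributed form of the swap algorithm for the $k$-median problem~\cite{arya}. If every improving swap is accepted, the outcome is within a factor $5$ of the optimum on the samples, but the authors note that the number of moves may not be polynomial. They therefore introduce an improvement threshold proportional to a parameter $\epsilon$. Assuming that no vertex weight is too small and that the distances have polynomial ratio, they prove a bound proportional to $1/\epsilon$. Iwase \emph{et al.}~\cite{iwase} later gave a distributed approximation algorithm for a utility version of the problem, whose convergence bound also depends on a resolution parameter.

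Exponential lower bounds are known for local search on less structured inputs. Alekseeva, Kochetov and Plyasunov~\cite{akp} proved tight PLS-completeness of the swap neighbourhood for $k$-median with a general cost matrix, which gives exponentially long runs under every pivot rule. Brauer~\cite{brauer} did so for weighted metric facility location and weighted discrete $k$-means. One cannot expect PLS-hardness on trees, where a global optimum is computable in polynomial time~\cite{tamir}. In fact, multi-swap search with a threshold is an approximation scheme there~\cite{ckm}. In low dimension, Vattani~\cite{vattani} showed that Lloyd's iteration can be exponentially slow in the plane, and Manthey and van Rhijn~\cite{mvr} found an exponentially long Hartigan--Wong sequence on the line. These two results concern other kinds of moves and exhibit one long sequence. To our knowledge, no superpolynomial bound was known that applies to every sequence of improving swaps on a tree.

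Our construction borrows its winding valley from Nesterov's Chebyshev--Rosenbrock functions~\cite{go,jarre}. Chains of variables with geometrically decreasing weights are also a standard source of long improving sequences in constraint satisfaction~\cite{kcj}. In those settings the interaction between variables can be chosen freely. Here it has to arise from distances in a tree.

The closest work on the cost during motion is that of van der Hoog \emph{et al.}~\cite{hoog}. They use a matching argument to morph one optimal planar $k$-center solution into another while at most doubling the radius. We prove a bound on the distance from each point separately, which therefore applies to integrated costs.

\emph{Contributions:} We make three contributions. First, we construct a chain of variables whose potential can only be lowered slowly (Section~\ref{sec:chain}), and realize this potential exactly as the coverage cost of a tree with unit vertex weights (Sections~\ref{sec:tree} and~\ref{sec:analysis}). Second, we deduce that the algorithm of~\cite{sas} can need exponentially many moves without a threshold, and that the factor $1/\epsilon$ in its time bound is necessary, whatever the order of the moves (Section~\ref{sec:time}). Third, we show that $1+1/\alpha$ is the exact worst-case rise in cost needed to guarantee a factor $\alpha$ (Section~\ref{sec:motion}). Thus any controller with the factor $5$ of~\cite{sas} must sometimes let the cost rise by nearly $20\%$.

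\section{Coverage Problems and Swap Algorithms}
\label{sec:problem}

We recall the two formulations used in~\cite{sas} and define the class of algorithms covered by our bound on the number of moves.

\subsection{Continuous Environment}

Let $\X$ be a compact environment in which any two points $y,z$ are joined by a shortest path, of length $d(y,z)$. A configuration $Q$ is a multiset of $m$ points, and $d(z,Q)=\min_{q\in Q}d(z,q)$. For an event density $\phi$, the cost is
\[
\cH(Q)=\int_{\X}f(d(z,Q))\,\phi(z)\,dz .
\]
The sensing function $f\geq 0$ is non-decreasing and sub-additive, that is, $f(a+b)\leq f(a)+f(b)$. We assume that the minimum cost $\cH^*$ is attained. A \emph{motion} is a choice of a continuous trajectory for each robot. All of our lower bounds use $f(x)=x$.

\subsection{Discrete Environment}

Let $G$ be a connected graph with vertex set $\cS$, vertex weights $w$ and shortest-path distance $c$. A configuration is a multiset of $m$ vertices, and its cost is
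\[
\D(Q)=\sum_{v\in\cS}w(v)\min_{q\in Q}c(v,q).
\]
We write $\D^*$ for the minimum cost. A continuous problem is discretized by choosing a set $\cS$ of samples, setting $c=f\circ d$, and letting $w(v)$ be the mass of the points whose nearest sample is $v$.

A \emph{$p$-swap} replaces at most $p$ elements of a configuration by arbitrary vertices. A \emph{swap} is a $1$-swap.

\begin{definition}[Swap algorithms]
\label{def:alg}
A \emph{$p$-swap algorithm with threshold $\epsilon_0\geq 0$} starts from a given configuration $Q_0$ and makes a sequence of moves such that
\begin{enumerate}
\item each move is a $p$-swap;
\item the cost after each move is at most $\D(Q_0)$;
\item it stops only when no swap lowers the cost by a positive amount of at least $\epsilon_0$.
\end{enumerate}
\end{definition}

The definition places no limit on communication, memory or computation. In a move of the algorithm of~\cite{sas}, one robot goes to a new vertex, and the robots along a chain of neighbours each take the place of the preceding one. The net effect is a swap. Properties 2 and 3 follow from Lemmas 3 and 4 of that paper. The centralized $p$-swap search of~\cite{arya} is also of this form.

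If every move gains at least $\epsilon_0>0$, then the number of moves is at most
\begin{equation}
\label{eq:upper}
\bigl(\D(Q_0)-\D^*\bigr)/\epsilon_0 .
\end{equation}
This is the argument behind the time bounds in~\cite[Section 6]{sas}. In Lemma 5 of that paper the weights sum to one, each is at least $w_0$, and the threshold is
\begin{equation}
\label{eq:threshold}
\epsilon_0=\epsilon\, w_0\, c_{\min}/P(|\cS|,m).
\end{equation}
Here $c_{\min}$ is the least edge cost and $P\geq 1$ is a polynomial.

\section{A Slow Chain of Variables}
\label{sec:chain}

\subsection{High-level Idea}

We use variables $x_1,\dots,x_n$ with values in $[0,K]$. Each $x_i$ sets a target $u_i(x_i)$ for $x_{i+1}$, which must stay close to that target. For most $i$, the map $u_i$ rises from $0$ to $K$ and falls back to $0$. One sweep of $x_i$ across its range then forces two sweeps of $x_{i+1}$. The first $p$ maps are the identity, so that a $p$-swap cannot skip the initial sweep.

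The folding maps are flat near their ends and their peak. This makes the doubling exact, although each variable has only a constant number of values. The potential is chosen so that a step of $x_i$ toward its target gains exactly $\delta$ more than it costs to displace the next target.

\subsection{Detailed Description}

Fix $p\geq 1$, and let $F=5^p$ and $K=5F$. Let $n\geq p+2$ and $0<\delta\leq 2^{-n}/(9K)$. Variable $x_i$ takes values in a finite set $I_i$.
\begin{itemize}
\item For $1\leq i\leq p$, let $I_i=\{0,1,\dots,K\}$ and $u_i(x)=x$.
\item For $p<i\leq n$, let $I_i$ consist of $0,1,\dots,K$ and all multiples of $1/5$ in $[F,2F]\cup[3F,4F]$, and let
\[
u_i(x)=5\max\bigl\{0,\ \min\{F,\ x-F,\ 4F-x\}\bigr\}.
\]
\end{itemize}
In both cases $|I_i|\leq 3K$. The map $u_i$ takes values in $\{0,\dots,K\}$ and changes by at most $1$ between consecutive elements of $I_i$. The pair $(\lfloor x\rfloor,u_i(x))$ determines $x\in I_i$.

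A \emph{state} is a vector $\bx\in I_1\times\dots\times I_n$. Its \emph{targets} are $k_1=K$ and $k_i=u_{i-1}(x_{i-1})$ for $i\geq 2$. The state is \emph{admissible} if
\[
\bigl|\lfloor x_i\rfloor-k_i\bigr|\leq 1\qquad\text{for all } 2\leq i\leq n .
\]

Set $\gamma_{n+1}\equiv 0$. For $i=n,\dots,1$, define a strictly increasing function $\gamma_i$ on $I_i$ by $\gamma_i(0)=0$ and, for consecutive elements $x<x'$ of $I_i$,
\begin{equation}
\label{eq:gamma}
\gamma_i(x')-\gamma_i(x)=\delta+\bigl|\gamma_{i+1}(u_i(x'))-\gamma_{i+1}(u_i(x))\bigr| .
\end{equation}
Summing gives $\gamma_i(K)\leq 3K\delta+2\gamma_{i+1}(K)$. Hence
\begin{equation}
\label{eq:small}
0\leq\gamma_i\leq 3K2^n\delta\leq 1/3 .
\end{equation}
The \emph{potential} of a state is
\[
\Phi(\bx)=\sum_{i=1}^n\bigl|\gamma_i(x_i)-\gamma_i(k_i)\bigr| .
\]
The state $\mathbf 0$ is admissible and $\Phi(\mathbf 0)=\gamma_1(K)\leq 1/3$. The potential vanishes only at the admissible state $\bx^*=(K,\dots,K,0,\dots,0)$, which has $p+1$ entries equal to $K$.

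We first show that a descent through admissible states cannot get stuck before it reaches $\bx^*$.

\begin{lemma}
\label{lem:progress}
From every admissible state other than $\bx^*$, one can change a single coordinate so that the state remains admissible and $\Phi$ falls by exactly $\delta$.
\end{lemma}
\begin{proof}
Let $i$ be the largest index with $x_i\neq k_i$. Replace $x_i$ by the next element $x_i'$ of $I_i$ in the direction of $k_i$. Since $k_i$ is an integer in $I_i$, the value $|\lfloor x_i\rfloor-k_i|$ does not increase, and the $i$th term of $\Phi$ falls by $|\gamma_i(x_i')-\gamma_i(x_i)|$.

If $i<n$, then $x_{i+1}=u_i(x_i)$, which is an integer within $1$ of $u_i(x_i')$. So the new state is admissible. Its $(i+1)$th term rises from $0$ to $|\gamma_{i+1}(u_i(x_i'))-\gamma_{i+1}(u_i(x_i))|$. No other term changes, and by~\eqref{eq:gamma} the net change is $-\delta$. The same equation covers $i=n$.
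\end{proof}

The next lemma shows that there is no short route to a state of small potential, even if the potential is allowed to rise on the way.

\begin{lemma}
\label{lem:long}
Consider a sequence of admissible states that starts at $\mathbf 0$ and changes at most $p$ coordinates in each step. If its last state has potential less than $2^{n-p-2}\delta$, then $x_n$ changes in at least $2^{n-p-2}$ steps.
\end{lemma}
\begin{proof}
\emph{Each step is small.} Let $\Delta_i$ be the absolute change of $x_i$ in one step. In an admissible state, $x_{i+1}-u_i(x_i)\in[-1,2)$. Since $u_i$ is $5$-Lipschitz,
\[
\Delta_{i+1}\leq 5\Delta_i+3\quad (i<n),\qquad |\Delta_{i+1}-\Delta_i|\leq 3\quad (i\leq p).
\]
Among any $p+1$ consecutive coordinates, one does not change. For $i\leq p+1$, the second inequality gives $\Delta_i\leq 3p$. For $i>p+1$, we apply the first inequality starting from an unchanged coordinate among $i-p,\dots,i$, and get $\Delta_i\leq\frac34(5^p-1)$. In both cases $\Delta_i\leq F$.

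\emph{Crossings double.} Call a value \emph{low} if it is at most $F$, \emph{central} if it lies in $[2F,3F]$, and \emph{high} if it is at least $4F$. A coordinate makes $r$ \emph{crossings} if there are $r+1$ increasing times at which it is alternately low and high.

Let $p<i<n$. If $x_i$ is low or high, then $u_i(x_i)=0$, so $x_{i+1}<2$ is low. If $x_i$ is central, then $u_i(x_i)=K$, so $x_{i+1}\geq K-1$ is high. As $\Delta_i\leq F$, the coordinate $x_i$ is central at some time during each of its crossings. Thus $r$ crossings of $x_i$ force $2r$ crossings of $x_{i+1}$.

\emph{There is a first crossing.} Summing~\eqref{eq:gamma} gives $\gamma_n(K)\geq\delta$ and $\gamma_i(K)\geq 2\gamma_{i+1}(K)$ for $i>p$. Summing it over $[3F,K]$ only, we get
\[
\gamma_1(K)-\gamma_1(3F)\geq\dots\geq\gamma_{p+1}(K)-\gamma_{p+1}(3F)\geq\gamma_{p+2}(K)\geq 2^{n-p-2}\delta .
\]
Since $\Phi(\bx)\geq\gamma_1(K)-\gamma_1(x_1)$, the last state has $x_1>3F$. By admissibility it has $x_{p+1}>3F-p\geq 2F$. At the first time that $x_{p+1}\geq 2F$, this coordinate is central, so $x_{p+2}$ is high. Hence $x_{p+2}$ makes a crossing, and $x_n$ makes $2^{n-p-2}$ crossings.
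\end{proof}

\section{From the Chain to a Tree}
\label{sec:tree}

Each variable will be represented by the position of one robot. A vertex between two such robots pays the smaller of its two distances to them, and $\min\{a,b\}=\frac12(a+b)-\frac12|a-b|$. We therefore begin by expressing both admissibility and $\Phi$ through negated absolute values.

For $x\in I_i$ and $j=0,\dots,K-1$, define
\begin{align*}
\ell_i(x)&=\lfloor x\rfloor+\gamma_i(x)-\gamma_i(\lfloor x\rfloor), &
r_i(x)&=(K+1)\,u_i(x),\\
\xi_i(x)&=\ell_i(x)+r_i(x), &
t_{ij}&=(K+2)j+\gamma_i(j+1)-\gamma_i(j).
\end{align*}
Let $Z=(K+1)^2$. All four quantities lie in $[0,Z]$. The differences $\ell_i(x)-r_i(x)$ lie in $[-K(K+1),K]$, an interval of length less than $Z$. Define
\begin{align*}
\Psi(\bx)={}&\sum_{i=1}^n\sum_{y\in I_i}\Bigl(\ell_i(x_i)-r_i(x_i)+|\xi_i(y)-\xi_i(x_i)|\Bigr)\\
&+\sum_{i=2}^n\sum_{j=0}^{K-1}\Bigl(\ell_i(x_i)-r_{i-1}(x_{i-1})-\bigl|t_{ij}-r_{i-1}(x_{i-1})-\ell_i(x_i)\bigr|\Bigr).
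\end{align*}

\begin{lemma}
\label{lem:energy}
There are functions $\theta_i:I_i\to[-\Theta,\Theta]$, with $\Theta$ depending only on $p$, such that
\[
E(\bx):=\Psi(\bx)-\sum_{i=1}^n\theta_i(x_i)
\]
equals $\Phi(\bx)$ if $\bx$ is admissible, and is at least $1$ otherwise.
\end{lemma}
\begin{proof}
Let $g_1=\gamma_1(K)-\gamma_1(x_1)$. For $i\geq 2$, put
\[
A_j=(K+1)(j-k_i),\qquad B_j=j+\gamma_i(j+1)-\gamma_i(j)-\ell_i(x_i),
\]
\begin{equation}
\label{eq:g}
g_i=\gamma_i(x_i)-\gamma_i(k_i)+\sum_{j=0}^{K-1}\bigl(|A_j|+|B_j|-|A_j+B_j|\bigr).
\end{equation}
Here $A_j$ depends only on $x_{i-1}$, $B_j$ depends only on $x_i$, and $A_j+B_j=t_{ij}-r_{i-1}(x_{i-1})-\ell_i(x_i)$. So the absolute values that involve two coordinates cancel in $\Psi-\sum_i g_i$. What remains is, for each $i$, a sum of $O(K)$ terms that depend only on $x_i$ and have absolute value at most $Z$. Call this sum $\theta_i(x_i)$. Then $E=\sum_i g_i$.

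It remains to evaluate $g_i$ for $i\geq 2$. Write $k=k_i$ and $h=\lfloor x_i\rfloor$. By~\eqref{eq:small}, for $0\leq j<K$,
\begin{gather*}
B_j\leq-\tfrac23\quad (j<h),\qquad B_j\geq\tfrac23\quad (j>h),\\
B_j=\gamma_i(h+1)-\gamma_i(x_i)\in(0,\tfrac13]\quad (j=h).
\end{gather*}
The $j$th summand in~\eqref{eq:g} is $2\min\{|A_j|,|B_j|\}$ if $A_jB_j<0$, and is zero otherwise. Thus it is non-zero exactly when $h\leq j<k$ or $k<j<h$. There are three cases.
\begin{enumerate}
\item If $k\in\{h-1,h\}$, then the sum is zero, and $g_i=\gamma_i(x_i)-\gamma_i(k)\geq 0$.
\item If $k=h+1$, then the sum is $2B_h$, and $g_i=\gamma_i(k)-\gamma_i(x_i)\geq 0$.
\item If $k\geq h+2$, then the summand $j=h+1$ is at least $4/3$. If $k\leq h-2$, the same holds for $j=h-1$. Either way $g_i\geq\frac43-\frac13=1$.
\end{enumerate}
So $g_i$ equals the $i$th term of $\Phi$ when $|h-k|\leq 1$, and is at least $1$ otherwise. Finally, $g_1$ is the first term of $\Phi$.
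\end{proof}

We now build a weighted tree $T$, shown in Figure~\ref{fig:tree}. Let
\[
L=\lceil 6\Theta\rceil+60KZ,\qquad W=180K .
\]
The tree has a path called the \emph{spine}. Its vertices are points of the real line, and consecutive ones are joined by an edge whose length is their distance.
\begin{itemize}
\item \emph{Module $i$}, for $1\leq i\leq n$, has three vertices for each $x\in I_i$.
\begin{itemize}
\item The \emph{foot} has weight $1$ and lies on the spine at $10Li+\xi_i(x)$.
\item The \emph{station} has weight $W$. It is joined to the foot by an edge of length $L+\ell_i(x)-r_i(x)$.
\item The \emph{anchor} has weight $3W$. It is joined to the station by an edge of length $\rho_i(x)=L/2+\theta_i(x)/W\in[L/3,2L/3]$.
\end{itemize}
\item \emph{Link $i$}, for $2\leq i\leq n$, has $K$ vertices of weight $1$. They lie on the spine at $10Li-5L+t_{ij}$, for $j=0,\dots,K-1$.
\end{itemize}

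\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={font=\footnotesize}]
\draw (-0.6,0)--(9,0);
\foreach \x/\h in {0/1.1,0.7/0.9,1.4/1.2,7/1,7.7/1.2,8.4/0.9}{
  \draw (\x,0)--(\x,\h+0.6);
  \fill (\x,0) circle (1.3pt);
  \filldraw[fill=white] (\x,\h) circle (3pt);
  \fill (\x-0.09,\h+0.51) rectangle (\x+0.09,\h+0.69);
}
\fill (0.7,0.9) circle (3pt);
\fill (8.4,0.9) circle (3pt);
\foreach \x in {3.6,4,4.4,4.8}{\fill (\x,0) circle (1.3pt);}
\node at (0.7,-0.4) {module $i-1$};
\node at (4.2,-0.4) {link $i$};
\node at (7.7,-0.4) {module $i$};
\node[right] at (1.55,1.8) {anchor};
\node[right] at (1.55,1.2) {station};
\node[right] at (1.45,0.2) {foot};
\end{tikzpicture}
\caption{Part of the tree $T$, not to scale. Large filled symbols are robots. The occupied station of module $i$ encodes $x_i$.}
\label{fig:tree}
\end{figure}

Within a module, the integers $(K+1)u_i(x)+\lfloor x\rfloor$ are distinct, and $\xi_i(x)$ exceeds this integer by at most $1/3$. Hence the feet are at least $2/3$ apart, and all edge lengths of $T$ lie in $[2/3,6L]$.

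The number of robots is $m=n+\sum_i|I_i|$. For a state $\bx$, the configuration $Q(\bx)$ has one robot on every anchor and, in each module $i$, one robot on the station of $x_i$. We call these configurations \emph{regular}.

\section{Analysis of the Construction}
\label{sec:analysis}

In this section we identify all configurations whose cost is less than $\D^*+1$. We use three facts, which follow from the edge lengths and from $Z<L/6$.
\begin{itemize}
\item[(F1)] The vertex closest to a station, other than itself, is its anchor.
\item[(F2)] The distances from a spine vertex to two stations of the same module differ by at most $2Z$.
\item[(F3)] Every vertex is within distance $7L$ of an anchor. At most $8K$ spine vertices are within distance $7L$ of any given vertex, because an interval of length $14L$ meets at most two modules and two links.
\end{itemize}

We start with the regular configurations.

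\begin{lemma}
\label{lem:regular}
In $T$, the difference $\D(Q(\bx))-E(\bx)$ does not depend on $\bx$.
\end{lemma}
\begin{proof}
Anchors and occupied stations pay nothing. By (F1), the other stations pay
\[
\sum_i\sum_{y\in I_i\setminus\{x_i\}}W\rho_i(y)=\text{const}-\sum_i\theta_i(x_i).
\]
By (F2) and $\rho_i>2Z$, every spine vertex is closer to the occupied station of a module than to any anchor of that module. The foot of $y\in I_i$ is therefore served from the occupied station of module $i$, at distance
\[
L+\ell_i(x_i)-r_i(x_i)+|\xi_i(y)-\xi_i(x_i)| .
\]
The $j$th vertex of link $i$ is served from the occupied station of module $i-1$ or $i$. With $r=r_{i-1}(x_{i-1})$ and $\ell=\ell_i(x_i)$, it pays
\[
\min\{6L+t_{ij}-2r,\ 6L+2\ell-t_{ij}\}=6L+\ell-r-|t_{ij}-r-\ell| .
\]
So the spine pays $\text{const}+\Psi(\bx)$, and the claim follows.
\end{proof}

Next we show that all other configurations are expensive.

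\begin{lemma}
\label{lem:irregular}
In $T$, every configuration that is not regular has cost at least $\D^*+1$.
\end{lemma}
\begin{proof}
We show that the cost can be lowered by at least $1$. First suppose that a robot is deleted and all anchors remain occupied. By (F3), the spine pays at most $8K\cdot 7L=56KL$ more. By (F1), the only other vertex that can pay more is a station that the robot vacates, and it pays at most $2WL/3$. We distinguish three cases.
\begin{enumerate}
\item Exactly $a\geq 1$ anchors are vacant. Adding a robot on each saves at least $a\cdot 3W\cdot L/3$. We then delete $a$ robots, keeping all anchors occupied. The net saving is at least $a(WL/3-56KL)=4aKL$.

\item All anchors are occupied, and some robot is on the spine or shares its vertex with another robot. Deleting it costs at most $56KL$. Placing it on a vacant station saves at least $WL/3=60KL$.

\item All anchors are occupied, and the other $n$ robots are on distinct stations. Since the configuration is not regular, one module has at least two occupied stations and another has none. Move a robot from a station of the first to a station of the second. The vacated station pays at most $WL/2+\Theta$. By (F2) and (F3), the deletion makes the spine pay at most $16KZ$ more. The newly occupied station saves at least $WL/2-\Theta$. Its foot was at distance at least $L-Z+L/3$ from every robot, and is now within $L+Z$ of one. The net saving is at least
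\[
L/3-2Z-16KZ-2\Theta\geq 1 .\qedhere
\]
\end{enumerate}
\end{proof}

It remains to remove the weights. Attach $w(v)-1$ new leaves to each station or anchor $v$ by edges of length $1$, and give every vertex weight $1$. Call the resulting tree $T'$. Robots may occupy any of its vertices.

\begin{lemma}
\label{lem:landscape}
In $T'$, we have $\D(Q(\bx))=\D^*+\Phi(\bx)$ for every admissible state $\bx$. Every other configuration has cost at least $\D^*+1$.
\end{lemma}
\begin{proof}
The statement holds in $T$. Indeed, an optimum is regular by Lemma~\ref{lem:irregular}, and $\min E=E(\bx^*)=0$ by Lemma~\ref{lem:energy}. So Lemma~\ref{lem:regular} gives $\D(Q(\bx))=\D^*+E(\bx)$.

For configurations that avoid the new leaves, the cost in $T'$ is the cost in $T$ plus the number of new leaves. From here on $\D$ is the cost in $T'$, and $D_0=\D(Q(\bx^*))$. It suffices to prove $\D(Q')\geq D_0+1$ whenever $Q'$ has a robot on a new leaf.

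Let $Q$ be obtained from $Q'$ by moving every robot on a new leaf to the neighbour of that leaf. The \emph{star} of a station or anchor $v$ consists of $v$ and its new leaves, so it has $w(v)$ vertices. Let $b_v$ be the number of robots in it. A vertex that is not in an occupied star is no farther from $Q$ than from $Q'$. An occupied star pays $w(v)-1$ under $Q$. Under $Q'$ it pays at least $w(v)-b_v$, since all edges at $v$ have length at least $1$. Hence
\[
\D(Q')\geq\D(Q)-e,\qquad\text{where } e=\sum_{v:\,b_v\geq 1}(b_v-1).
\]

If $e=0$, then some star has a single robot, which is on a leaf. Under $Q'$ this star pays $2w(v)-3\geq w(v)$. So $\D(Q')\geq\D(Q)+1\geq D_0+1$.

If $e\geq 1$, then $Q$ has $e$ robots that can be removed at no cost. There are at least $m$ stations and anchors, so we can move these robots to $e$ vacant ones, saving at least $2$ for each. Thus $\D(Q)\geq D_0+2e$, and $\D(Q')\geq D_0+1$.
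\end{proof}

\section{Time Complexity}
\label{sec:time}

We can now state the main result.

\begin{theorem}
\label{thm:main}
For every $p\geq 1$ there is a constant $C$ with the following property. For every $0<\delta\leq 1/C$, there is a tree with unit vertex weights, at most $C\log_2(1/\delta)$ vertices, maximum degree at most $C$ and edge lengths in $[2/3,C]$, together with a team size $m$ and a configuration $Q_0$, such that:
\begin{enumerate}
\item $\D^*\leq C|\cS|$ and $\D(Q_0)\leq\D^*+1/3$;
\item a $p$-swap algorithm with threshold $\epsilon_0\leq\delta$, started at $Q_0$, can stop only at the optimum;
\item it makes at least $1/(C\delta)$ moves before its cost is less than $\D^*+1/C$.
\end{enumerate}
This remains true if the cost after a move is allowed to be as large as $\D(Q_0)+1/2$.
\end{theorem}
\begin{proof}
Take $n=\lfloor\log_2(1/(9K\delta))\rfloor$, which is at least $p+2$ when $C$ is large. Use the tree $T'$ and $Q_0=Q(\mathbf 0)$. The numbers $K$, $L$ and $W$ depend only on $p$, which gives the bounds on the size, degrees and lengths. By (F3), $\D^*\leq(7L+1)|\cS|$. By Lemma~\ref{lem:landscape}, $\D(Q_0)-\D^*=\Phi(\mathbf 0)\leq 1/3$.

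Every configuration visited has cost at most $\D^*+5/6$. By Lemma~\ref{lem:landscape}, it equals $Q(\bx)$ for an admissible state $\bx$ and has cost $\D^*+\Phi(\bx)$. Unless $\bx=\bx^*$, Lemma~\ref{lem:progress} gives a swap that gains $\delta\geq\epsilon_0$, so the algorithm cannot stop.

A $p$-swap between regular configurations changes at most $p$ coordinates of the state. By Lemma~\ref{lem:long}, at least $2^{n-p-2}$ moves are needed to bring the cost below $\D^*+2^{n-p-2}\delta$. Finally, $2^{n-p-2}\delta\geq 1/(9K2^{p+3})\geq 1/C$.
\end{proof}

The following consequences hold for every fixed $p$. The case $p=1$ covers the algorithm of~\cite{sas}, with any order of turns and any rule for breaking ties.

\begin{corollary}
\label{cor:time}
On the instances of Theorem~\ref{thm:main}, every $p$-swap algorithm satisfies the following, with constants that depend only on $p$.
\begin{enumerate}
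\item With $\epsilon_0=\delta$, it makes $\Omega\bigl((\D(Q_0)-\D^*)/\epsilon_0\bigr)$ moves, which matches~\eqref{eq:upper}.
\item With $\epsilon_0=0$, it makes $2^{\Omega(|\cS|)}$ moves before it stops. It needs this many even to reach a cost below $\bigl(1+1/(C^2|\cS|)\bigr)\D^*$.
\item With weights normalized to $w_0=1/|\cS|$, the threshold~\eqref{eq:threshold} and $\epsilon=\delta$, it makes $\Omega(1/\epsilon)$ moves, while $|\cS|=O(\log(1/\epsilon))$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from $\D(Q_0)-\D^*\leq 1/3$. The second follows from $1/\delta\geq 2^{|\cS|/C}$ and $\D^*\leq C|\cS|$. For the third, normalization multiplies all costs by $w_0$. The tree $T'$ has $c_{\min}\leq 1$, so~\eqref{eq:threshold} corresponds to a threshold of at most $\epsilon$ for unit weights.
\end{proof}

\begin{remark}
The instances satisfy both assumptions of the time analysis in~\cite{sas}: the normalized weights are $1/|\cS|$, and the ratio of the largest to the smallest distance is $O(|\cS|)$. Even under these assumptions, no bound of the form $\mathrm{poly}(|\cS|)\,\epsilon^{-b}$ with $b<1$ is possible. The exponential bound is optimal up to the constant in the exponent, since a strictly improving sequence never occupies the same set of vertices twice. These are bounds on termination and on reaching a small relative error. They do not bound the time needed to come within a factor $5$, which already holds at $Q_0$.
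\end{remark}

\begin{remark}[Distance travelled]
Each move counted by Lemma~\ref{lem:long} sends a robot along at least one edge. The total distance travelled is therefore $\Omega(1/\delta)$. Yet the optimum differs from $Q_0$ only in the positions of $p+1$ robots, each by a bounded distance.
\end{remark}

The exponential bound also applies to graphs obtained by sampling a continuous environment.

\begin{corollary}
\label{cor:polygon}
For every fixed $p$, there are simple polygons with event densities, arbitrarily large sample sets $\cS$ and initial configurations such that, for $f(x)=x$, every $p$-swap algorithm with threshold $0$ makes $2^{\Omega(|\cS|)}$ moves on the discretized problem.
\end{corollary}
\begin{proof}
Draw $T'$ in the plane with non-crossing straight edges of the prescribed lengths. To do so, root the tree and give the root an interval of directions of width less than $\pi$. Recursively give the children of each vertex disjoint subintervals of its interval, and draw the edge to each child in a direction from that child's interval.

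Let $\X$ be a thin polygonal neighbourhood of the drawing, and let the samples be the vertices of $T'$. Choose $\phi$ to put equal mass near each sample, and rescale the weights to $1$. As the width tends to zero, the distances in $\X$ between samples tend to their distances in $T'$. We may therefore assume that the cost of every configuration differs from its cost in $T'$ by less than $\delta/4$.

Every configuration visited from $Q_0$ then has cost at most $\D(Q_0)+1/2$ in $T'$. The swap of Lemma~\ref{lem:progress} still gains more than $\delta/2$ in $\X$. So the algorithm passes through admissible states and can stop only at $Q(\bx^*)$, and Lemma~\ref{lem:long} applies.
\end{proof}

\section{Coverage Cost During Motion}
\label{sec:motion}

So far we have measured the cost only between moves. The control law of~\cite{cortes} has the stronger property that its cost does not increase at any instant. We now ask how much of this property can be kept by a controller with an approximation guarantee. The following bound holds for all motions, however they are computed.

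\begin{theorem}
\label{thm:rise}
Let $f(x)=x$, $m\geq 2$, $\alpha\geq 1$ and $\eta>0$. There are a rectangle $\X$, a density $\phi$ and a configuration $Q_0$ such that every motion from $Q_0$ to a configuration of cost at most $\alpha\cH^*$ passes through a configuration of cost at least $(1+1/\alpha-\eta)\,\cH(Q_0)$.
\end{theorem}
\begin{proof}
Take a small $\kappa\in(0,1/4)$, and let $a=\alpha+3\kappa$ and $M=1+2a/\kappa$. We first use point masses on a horizontal line inside $\X$. Put mass $(a+1)/\kappa$ on each of the $m-1$ \emph{heavy} points $0,-1,\dots,-(m-2)$, mass $1$ on the point $1$, and mass $a/(M-1)$ on the point $M$. Let $Q_0$ occupy the heavy points and the point $1$, so that $\cH(Q_0)=a$. Moving the robot at $1$ to $M$ shows that $\cH^*\leq 1$.

Consider a motion that reaches cost at most $\alpha+\kappa=a-2\kappa$. Whenever $d(M,Q)\geq M-3$, the point $M$ alone pays at least $a-\kappa$. By continuity there is a time at which $d(M,Q)=M-3$. The robot nearest to $M$ is then at distance at least $2$ from all the other masses.

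If some heavy point has no robot within distance $\kappa$ at this time, the cost is at least $a+1$. Otherwise each of the other $m-1$ robots is within $\kappa$ of a heavy point, and the point $1$ pays at least $1-\kappa$. In both cases the cost is at least $a+1-2\kappa$.

Now spread each mass over a disc so small that every cost changes by at most $\kappa/(\alpha+1)$. An $\alpha$-approximate configuration for this density has cost at most $\alpha+\kappa$ for the point masses. So the ratio of the largest cost to the initial cost is at least $(a+1-3\kappa)/(a+\kappa)$, which tends to $1+1/\alpha$ as $\kappa\to 0$. Normalizing the density does not change this ratio.
\end{proof}

For the matching upper bound, we use the dual variables of an assignment problem as the departure and arrival times of the robots.

\begin{theorem}
\label{thm:schedule}
For any two configurations $A$ and $B$ of $m$ robots in $\X$, there is a motion $Q(t)$ from $A$ to $B$ such that
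\[
d(z,Q(t))\leq d(z,A)+d(z,B)\qquad\text{for all } z\in\X\text{ and all } t .
\]
Each robot makes a single trip at unit speed, and the total distance travelled is the least possible. In particular, $\cH(Q(t))\leq\cH(A)+\cH(B)$ for every density and every non-decreasing sub-additive sensing function.
\end{theorem}
\begin{proof}
Index $A=\{a_i\}$ and $B=\{b_i\}$ so that $\sum_i d(a_i,b_i)$ is minimal. By linear programming duality for the assignment problem~\cite{kuhn}, there are real numbers $s_i$ and $t_j$ such that
\[
t_j-s_i\leq d(a_i,b_j)\quad\text{for all } i,j,\qquad t_i-s_i=d(a_i,b_i)\quad\text{for all } i .
\]
Robot $i$ waits at $a_i$ until time $s_i$, follows a shortest path at unit speed, and stays at $b_i$ from time $t_i$ on.

Fix $z$ and $t$. Let $a_i$ and $b_j$ be points of $A$ and $B$ nearest to $z$. If $t\leq s_i$ or $t\geq t_j$, then $a_i$ or $b_j$ is occupied and the bound holds. Otherwise robot $i$ is within $t-s_i$ of $a_i$, and robot $j$ is within $t_j-t$ of $b_j$. Adding their distances from $z$ gives
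\begin{align*}
2\,d(z,Q(t))&\leq d(z,a_i)+d(z,b_j)+t_j-s_i\\
&\leq d(z,a_i)+d(z,b_j)+d(a_i,b_j)\leq 2\bigl(d(z,A)+d(z,B)\bigr).
\end{align*}
The bound on $\cH$ follows by applying $f$ and integrating.
\end{proof}

\begin{corollary}
Let $m\geq 2$ and $\alpha\geq 1$. Consider the factors $\beta$ such that, in every instance with a sub-additive sensing function and from every $Q_0$, some motion reaches cost at most $\alpha\cH^*$ without exceeding $\beta\,\cH(Q_0)$. The least such factor is $1+1/\alpha$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:rise} gives $\beta\geq 1+1/\alpha$. Conversely, if $\cH(Q_0)\leq\alpha\cH^*$, the robots stay where they are. Otherwise they move to an optimum as in Theorem~\ref{thm:schedule}, and the cost never exceeds $\cH(Q_0)+\cH^*\leq(1+1/\alpha)\,\cH(Q_0)$.
\end{proof}

\section{Conclusion}

We showed that the number of moves of swap-based coverage can match the elementary bound~\eqref{eq:upper} up to a constant factor, for every choice of moves, on trees with unit vertex weights. A threshold is therefore necessary for polynomial convergence of the algorithm of~\cite{sas}, and the linear dependence on $1/\epsilon$ cannot be improved. We also showed that the worst-case rise in cost needed to guarantee a factor $\alpha$ is exactly $1+1/\alpha$. The motion that attains this bound uses an optimal configuration and is computed centrally. We leave open whether an efficient distributed controller can attain it, and whether our exponential bound extends from trees to paths.

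\end{document}
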